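# The Dynamic Range of the Robust Chinese Remainder Theorem for Multiple Numbers: Logarithmic Redundancy Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Chinese Remainder Theorem (CRT) reconstructs $N$ numbers from unordered residues. For moduli of comparable size with product $M$, known schemes guarantee a dynamic range of about $M^{1/N}$, and the optimum has been known only for $N\le 2$. In this paper, we determine the optimal exponent for every $N$. It is $1/\kappa$, where $\kappa=\lfloor\log_2N\rfloor+1$ is the number of binary digits of $N$. Hence the number of moduli needs to grow only logarithmically in $N$. The exponent is approached by explicit moduli of polynomial bit length, with a deterministic polynomial-time decoder. The decoder tolerates adversarial residue errors as large as the common factor of the moduli, and its mean error bound does not depend on $N$. When repeated residues are reported only once, we show that the optimal exponent is instead $2/(N+1)$ for all $N\ge12$.

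## I. Introduction

An undersampled waveform reveals its frequency only modulo the sampling rate, and a phase measurement reveals a distance only modulo the wavelength. For one target, several moduli and the CRT remove the uncertainty. For $N$ targets, each of $L$ devices returns $N$ residues without saying which target produced which. Research on this problem has followed two lines.

- **Ambiguity:** How large can the dynamic range $D$ be if the unordered residues are to determine any $N$ integers below $D$? The problem goes back to Arazi [2] and Xia [3]. A pigeonhole argument gives $D\approx M^{1/N}$, which was refined in [4]. The exact answer for $N=2$ was found in [5]. The exponent $1/N$ is listed as the best known in [6], and it also governs the recent vector version [7].

- **Error:** Small errors in all residues are handled with moduli $m_l=\Gamma M_l$, where the $M_l$ are pairwise coprime [8]. For one number, the tradeoff between range and error is known exactly [9]. Two numbers were treated in [10]. For $N$ numbers, errors below $\Gamma/(4N)$ were handled in [11] and errors below $\Gamma/4$ in [6], both with range exponent $1/N$.

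In the general schemes above, $L$ grows in proportion to $N$. Du, Wang and Xiao [1] identified this growth as a central weakness of deterministic reconstruction. To avoid it, they gave up worst-case guarantees and clustered the residues statistically. We ask how much redundancy worst-case reconstruction actually needs. Our results are as follows.

- In the observation model of [1], the largest range obtainable from $L$ moduli of size at most $m$ lies between $m^{L/\kappa-o(1)}$ and $\kappa m^{\lceil L/\kappa\rceil}$ (Theorem 2). So for an integer $K\geq 1$, exceeding $m^K$ by a power of $m$ takes exactly $\kappa K+1$ moduli. The pigeonhole bound asks for $NK+1$. For $N=1000$ and $K=2$, these numbers are 21 and 2001.

- If multiplicities of residues are not observed, as in [3]–[5], the optimal exponent is $2/(N+1)$ for $N\ge 12$ (Theorem 3).

- Explicit moduli admit polynomial-time reconstruction of real numbers in the range $\Gamma M^{(1-2\varepsilon)/\kappa}$. Residue errors up to $\delta\le\Gamma$ cause mean error at most $12\delta/\varepsilon$. No separation of the numbers or of their residues is assumed (Theorem 4).

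The closest work outside the CRT literature concerns linear projections. Matoušek, Přívětivý and Škovroň [12] reconstruct $N$ planar points from $O(\log N\log\log N)$ projections, and Hair and Sahai [13] adapt their method to codes. Brakensiek, Chen, Dhar and Zhang [14] obtain sharp zero-error list-recovery bounds by combining the subspace designs of [15] with the discrete Brascamp–Lieb inequality of [16]. We use that combination after lifting integers to polynomials. By itself it gives the exponent $1/\log_2(2N)$, which is optimal only when $N$ is a power of two. The exact exponent comes from an additional argument in characteristic two (Theorem 1). Other borrowed ideas are credited where they are used.

Part II states the model and proves the upper bounds. Part III constructs the moduli and the lifting. Part IV determines the exponents. Parts V and VI give the decoder and its error bound, and Part VII concludes.

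## II. Background

Throughout, $N,L\ge2$, and logarithms are to base two. The unknowns are real numbers $Y_1,\dots,Y_N\in[0,D)$, not necessarily distinct. As in [1], sampler $l$ returns $R_{1l},\dots,R_{Nl}$, where
$$R_{K_l(i),l}=\langle Y_i+\Delta_{il}\rangle_{m_l}. \tag{1}$$
Here $\langle\cdot\rangle_{m_l}$ is the residue in $[0,m_l)$, and $K_l$ is an unknown permutation. We allow arbitrary errors with $|\Delta_{il}|\le\delta$. In statements about running time, the inputs $R_{il}/\Gamma$ are rational.

**Table I. List of notations**

| Notation | Explanation |
|---|---|
| $\kappa$ | $\lfloor\log N\rfloor+1$, so $2^{\kappa-1}\le N<2^\kappa$ |
| $m_l=\Gamma M_l$ | Moduli, with $M=\prod_lM_l$ |
| $s,k,t$ | Multiplicity, degree and base of the construction |
| $\theta$ | $k/(s-2N)$ |
| $V_l,\ \pi_l$ | Subspace attached to sampler $l$, and the quotient map by it |
| $\mathsf H$ | Shannon entropy |

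**Definition 1.** Consider the noiseless problem with $L$ pairwise coprime integer moduli, each at most $m$. Let $D_N(L,m)$ be the largest $D$ for which some such moduli distinguish all $N$-element multisets in $\{0,\dots,D-1\}$ by their residue multisets. Define $D^{\rm set}_N(L,m)$ in the same way for $N$-element sets and residue sets without multiplicities.

The first bound below uses the cube construction familiar from discrete tomography [12].

**Lemma 1.** We have $D_N(L,m)\le\kappa m^{\lceil L/\kappa\rceil}$. For $N\ge3$, we have $D_N^{\rm set}(L,m)\le2m^{2\lceil L/(N+1)\rceil}+N$.

*Proof.* Split the moduli into $\kappa$ groups of at most $\lceil L/\kappa\rceil$ members, with products $H_1,\dots,H_\kappa$. An empty group has product 1. Let $A$ and $A'$ be the multisets of sums $\sum_{a\in I}H_a$ with $|I|$ even and odd, respectively. They differ, since only $A$ contains 0. Toggling $a$ in $I$ is a bijection that preserves residues for every modulus in group $a$. Both multisets have $2^{\kappa-1}\le N$ elements, and we pad both with zeros to size $N$.

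For sets, use $N+1$ groups with products $H_a\le H=m^{\lceil L/(N+1)\rceil}$, and put $y=H_NH_{N+1}$. With indices read cyclically in $\{1,\dots,N-1\}$, choose $c_a\in(y,y+H^2]$ such that
$$c_a\equiv0\pmod{H_a},\qquad c_a\equiv y\pmod{H_{a+1}}.$$
Extend $\{c_a\}$ to a set $C$ of $N-1$ integers in $(y,2H^2+N]$. For a modulus in the last two groups, $0\equiv y$. For any other modulus, the residues of both 0 and $y$ occur in $C$. Thus $C\cup\{0\}$ and $C\cup\{y\}$ have the same residue sets. ∎

## III. Moduli Selection: From Integers to Polynomials

Fix integers $s>2N$ and $k\ge1$ with $\theta:=k/(s-2N)<L/2$. Put
$$E=sL,\quad \alpha_l=l\cdot L!,\quad B=(1+\alpha_L)^{2E},\quad h=8BE,\quad n=NLE.$$
Our moduli are
$$M_l=(t+\alpha_l)^s,\qquad t\equiv1\pmod{L!},\qquad t\ge t_0:=2^{n^2}h^{(k+1)(n+1)}. \tag{2}$$
They are pairwise coprime. Indeed, a prime dividing two of them divides some $(l-l')L!$ and so is at most $L$, whereas $t+\alpha_l\equiv1\pmod{L!}$. Note that $\log t_0$ is polynomial in $N,L,s$.

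**Definition 2.** A finite-dimensional vector space $W$ with subspaces $V_1,\dots,V_L$ is a *$\theta$-design* if
$$\varphi(U):=\sum_l\dim(U\cap V_l)\le\theta\dim U$$
for every subspace $U\subseteq W$. A subspace $U$ carries the induced subspaces $U\cap V_l$, and the quotient $W/U$ carries $(V_l+U)/U$.

Let $\mathcal P$ be the space of polynomials in $T$ of degree at most $k$. In $\mathcal P$, let $V_l$ consist of the multiples of $(T+\alpha_l)^{s-1}$.

**Lemma 2** (Guruswami and Kopparty [15]). Over a field of characteristic zero or greater than $\max(k,L)$, every subspace of $\mathcal P$ of dimension at most $2N$ is a $\theta$-design.

*Proof.* Let $\dim U=d\le2N$. The Wronskian of a basis of $U$ has degree at most $dk$, and a change of basis only rescales it. It is nonzero: for a monic basis with distinct degrees, its leading coefficient is the Vandermonde determinant of those degrees. A basis extending one of $U\cap V_l$ shows that the Wronskian vanishes at $-\alpha_l$ to order at least $(s-d)\dim(U\cap V_l)$. These points are distinct, so $(s-d)\varphi(U)\le dk$. ∎

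Writing an integer in base $t$ does not turn congruences modulo $M_l$ into polynomial congruences, because of carries. We remove the carries by a common multiplier that makes all digits small. This is the rectification idea of additive number theory [17].

**Lemma 3.** Given $NL$ integers $\rho_{il}\in[0,M_l)$, one can compute in polynomial time an integer $q\ge1$ and polynomials $G_{il}\in\mathbb Z[T]$ with the following property. Every integer $x\in[0,t^k]$ has a lift $p_x\in\mathcal P$ over $\mathbb Q$ such that $p_x(t)=qx$, $|p_x(0)|\le t$, and
$$\rho_{il}\equiv x+e\pmod{M_l}\ \Longrightarrow\ G_{il}\equiv p_x+qe\pmod{(T+\alpha_l)^s} \tag{3}$$
for all $i,l$ and $e\in\{-1,0,1\}$.

*Proof.* Let $\|P\|$ be the sum of the absolute values of the coefficients of $P$.

We first describe an expansion with small digits. Let $0\le y\le t^d$ and $1\le a\le\eta t$ be integers, where $\eta<1/2$. Suppose $ay/t^j$ is within $\eta$ of an integer $z_j$ for $1\le j\le d$. With $z_0=ay$, the polynomial
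$$P=z_dT^d+\sum_{j<d}(z_j-tz_{j+1})T^j$$
satisfies
$$P(t)=ay,\qquad \|P\|\le a+2d\eta t\le3d\eta t. \tag{4}$$

Now set $\eta=h^{-k-1}$. Given $n$ rationals, the algorithm of [18, Prop. 1.39] finds in polynomial time an integer $1\le q\le2^{n(n+1)/4}\eta^{-n}$ whose product with each is within $\eta$ of an integer. Apply it to the numbers $\rho_{il}/t^j$, $1\le j\le E$. By (2), $q\le\eta t$. Also $\rho_{il}<(2t)^s\le t^E$. Thus (4) gives $G_{il}$ of degree at most $E$ with
$$G_{il}(t)=q\rho_{il},\qquad \|G_{il}\|\le3E\eta t.$$

Given $x$, Dirichlet's theorem provides $1\le q_x\le h^k$ such that $q_xqx/t^j$ is within $1/h$ of an integer for $1\le j\le k$. Since $q_xq\le t/h$, (4) gives $P_x\in\mathbb Z[T]$ of degree at most $k$ with $P_x(t)=q_xqx$ and $\|P_x\|\le3Et/h$. Put $p_x=P_x/q_x$. The first two assertions follow.

Under the hypothesis of (3), let $F\in\mathbb Z[T]$ be the remainder of $q_xG_{il}-P_x-q_xqe$ modulo the monic polynomial $(T+\alpha_l)^s$. Then $M_l$ divides $F(t)$. Taking the remainder amounts to a shift by $\alpha_l$, a truncation and a shift back, so it multiplies the norm by at most $B$. Hence
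$$\|F\|\le7BEt/h<t.$$
It follows that $|F(t)|<t^s\le M_l$, so $F(t)=0$. If $F\ne0$, its lowest nonzero coefficient would be a multiple of $t$, contrary to $\|F\|<t$. Thus $F=0$, which is (3). ∎

## IV. Ambiguity Resolution: The Largest Dynamic Range

We begin with general facts about a space $W$ with subspaces $V_l$. For $w\in[0,\infty)^L$, put $\varphi_w(U)=\sum_lw_l\dim(U\cap V_l)$. This function is supermodular:
$$\varphi_w(U)+\varphi_w(U')\le\varphi_w(U\cap U')+\varphi_w(U+U').$$
For $U\subseteq U'$, the modular law gives
$$\varphi_w(U')=\varphi_w(U)+\varphi_w(U'/U), \tag{5}$$
where the last term is computed in $W/U$.

Call $w$ *admissible* if $\varphi_w(U)\le\dim U$ for all $U$. In a $\theta$-design, the constant vector $1/\theta$ is admissible. Admissibility consists of finitely many distinct linear inequalities, and it forces $w_l\le1$ whenever $V_l\ne0$. A nonzero proper subspace $U$ is *critical* if $\varphi_w(U)=\dim U$. By (5), an admissible $w$ is then admissible for both $U$ and $W/U$.

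The next lemma is the discrete entropic Brascamp–Lieb inequality [14], [16]. We include its standard proof to cover all fields at once.

**Lemma 4.** If $w$ is admissible and $X$ is a finitely supported random vector in $W$, then $\sum_lw_l\mathsf H(X\mid\pi_lX)\le\mathsf H(X)$.

*Proof.* Use induction on $\dim W$, and discard the indices with $V_l=0$. The admissible vectors form a polytope, so we may assume that $w$ is a vertex.

If no subspace is critical, the only possible nontrivial tight constraint besides $w_l\geq 0$ comes from $W$ itself. Then at most one $w_l$ is nonzero, and the claim follows from $w_l\le1$.

If $U$ is critical, put $\bar X=X+U$. The chain rule gives
$$\mathsf H(X\mid\pi_lX)\le\mathsf H(\bar X\mid X+U+V_l)+\mathsf H\big(X\mid\bar X,\ X+(U\cap V_l)\big).$$
Apply the induction hypothesis in $W/U$, and in each coset of $U$ conditionally on $\bar X$. The weighted sum is at most $\mathsf H(\bar X)+\mathsf H(X\mid\bar X)=\mathsf H(X)$. ∎

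Taking $X$ uniform on a nonempty finite subset $S$ of a $\theta$-design gives
$$(L-\theta)\log|S|\le\sum_l\log|\pi_lS|, \tag{6}$$
$$\sum_l\big(|S|-|\pi_lS|\big)\le\frac\theta2|S|\log|S|. \tag{7}$$
For (7), note that a fibre of size $c$ contributes $c\log c\ge2(c-1)$ to $|S|\,\mathsf H(X\mid\pi_lX)$.

The following is an elementary relative of the tensor product theorem of Faltings and Wüstholz [19].

**Lemma 5.** Let $W$ be a $\theta$-design. If $0\ne\omega\in W^{\otimes r}$ and $\pi_l^{\otimes r}\omega=0$ for every $l$, then $r\ge L/\theta$.

*Proof.* We prove a more general statement. Let each of $W_1,\dots,W_r$ carry $L$ subspaces. Suppose $0\ne\omega\in\bigotimes_iW_i$ is killed, for every $l$, by the tensor product of the $l$-th quotient maps. We claim that $\sum_lw_l\le r$ for every $w$ admissible for all the $W_i$.

Use induction on $\sum_i\dim W_i$. For each $l$, one of the $l$-th subspaces is nonzero, so $w_l\le1$. We may therefore take $w$ to be a vertex of the polytope of such vectors. If no $W_i$ has a critical subspace, at most $r$ nontrivial constraints besides $w_l\ge0$ are tight. Then at most $r$ coordinates are nonzero, and we are done.

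Otherwise, say $U\subset W_1$ is critical. If $\omega$ has nonzero image in $(W_1/U)\otimes W_2\otimes\cdots\otimes W_r$, that image satisfies the hypothesis. If not, $\omega$ lies in $U\otimes W_2\otimes\cdots\otimes W_r$. It satisfies the hypothesis there, because $U/(U\cap V_l)\to W_1/V_l$ is injective. In both cases induction applies. ∎

Next we reduce a rational design modulo 2. The proof is in the spirit of Langton's semistable reduction [20].

**Lemma 6.** Let $W$ be a $\theta$-design over $\mathbb Q$, with $\theta$ rational, and let $S\subset W$ be finite. There is a full-rank lattice $\Lambda\supseteq S$ such that $\bar W=\Lambda/2\Lambda$, with the images $\bar V_l$ of $\Lambda\cap V_l$, is a $\theta$-design over $\mathbb F_2$.

*Proof.* Choose coordinates with $S\subset\Lambda_0=\mathbb Z^d$. For lattices $\Lambda\supseteq\Lambda_0$ whose index is a power of two, define
$$\Phi(\Lambda)=\sum_l\log[\Lambda\cap V_l:\Lambda_0\cap V_l]-\theta\log[\Lambda:\Lambda_0].$$
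Let $X$ be uniform on $\Lambda\cap[0,1)^d$, so that $\mathsf H(X)=\log[\Lambda:\Lambda_0]$. The vector $\pi_lX$ lies in a fixed bounded set. It therefore takes at most $C_l[\pi_l\Lambda:\pi_l\Lambda_0]$ values, with $C_l$ independent of $\Lambda$. By multiplicativity of indices,
$$\mathsf H(X\mid\pi_lX)\ge\log[\Lambda\cap V_l:\Lambda_0\cap V_l]-\log C_l.$$
Lemma 4 gives $\Phi\le\sum_l\log C_l$. The values of $\Phi$ are rationals with a common denominator, so $\Phi$ attains its maximum at some $\Lambda$.

For a subspace $U\subseteq\Lambda/2\Lambda$, put $\Lambda'=\{v/2:v\in\Lambda,\ v+2\Lambda\in U\}$. Multiplication by 2 identifies $\Lambda'/\Lambda$ with $U$, and $(\Lambda'\cap V_l)/(\Lambda\cap V_l)$ with $U\cap\bar V_l$. Hence
$$\sum_l\dim(U\cap\bar V_l)-\theta\dim U=\Phi(\Lambda')-\Phi(\Lambda)\le0.\qquad∎$$

**Theorem 1.** Let $W$ be a $\theta$-design over $\mathbb Q$, with $\theta>0$ rational. If a nonempty finite set $S\subset W$ meets every coset of every $V_l$ in an even number of points, then
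$$|S|\ge2^{\lceil L/\theta\rceil}.$$

*Proof.* Take $\Lambda$ from Lemma 6. For $y\in\mathbb Z$ and $j\ge0$, let $\beta_j(y)=\lfloor y/2^j\rfloor\bmod2$. Consider the sums
$$\sum_{x\in S}\ \prod_{i=1}^r\beta_{j_i}(\lambda_i(x))\in\mathbb F_2,\qquad\lambda_i\in\operatorname{Hom}(\Lambda,\mathbb Z), \tag{8}$$
and give such a sum the *weight* $\sum_i3^{j_i}$.

The binary digits of the coordinates separate the points of $S$. So the indicator of one point of $S$ is a polynomial in these digits, and some sum (8) is nonzero. Choose a nonzero sum of least weight, over all choices of $r$, $j_i$ and $\lambda_i$. Since $|S|$ is even, $r\ge1$.

*First, $|S|\ge2^r$.* This is the usual argument for the distance of Reed–Muller codes. Deleting factors lowers the weight, so for every $b\in\mathbb F_2^r$,
$$\sum_{x\in S}\prod_{i=1}^r\big(\beta_{j_i}(\lambda_i(x))+b_i+1\big)=1.$$
Thus every pattern $b$ is the digit pattern of some point of $S$.

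*Second, $r\ge L/\theta$.* Keep $j_1,\dots,j_r$ fixed, and regard (8) as a function $\Omega(\lambda_1,\dots,\lambda_r)$. Binary addition gives
$$\beta_j(y+y')=\beta_j(y)+\beta_j(y')+c,$$
where the carry $c$ is a function of the $2j$ lower digits of $y$ and $y'$. Write $c$ as a multilinear polynomial over $\mathbb F_2$. Each of its monomials has weight at most
$$2(1+3+\dots+3^{j-1})<3^j.$$
By minimality, the carry terms contribute nothing to (8). So $\Omega$ is additive in each argument. It is therefore a nonzero multilinear form on the dual of $\bar W$, that is, a nonzero tensor $\omega\in\bar W^{\otimes r}$.

The group $\Lambda/(\Lambda\cap V_l)$ is free. Hence every linear form on $\bar W$ vanishing on $\bar V_l$ lifts to an integer form vanishing on $\Lambda\cap V_l$. If all the $\lambda_i$ are such lifts, the summand of (8) is constant on cosets of $V_l$, and the sum is zero by hypothesis. Thus $\pi_l^{\otimes r}\omega=0$ for every $l$. Lemma 5 gives $r\ge L/\theta$, and $r$ is an integer. ∎

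**Theorem 2.** For fixed $N,L\ge2$ and $m\to\infty$,
$$m^{L/\kappa-o(1)}\le D_N(L,m)\le\kappa\,m^{\lceil L/\kappa\rceil}.$$
More precisely, the moduli (2) have dynamic range at least $t^k$ whenever $\kappa\theta<L$.

*Proof.* Suppose $\kappa\theta<L$, and let two different $N$-element multisets in $[0,t^k)$ have the same residue multisets. Apply Lemma 3 to these residues. Distinct integers have distinct lifts, since $p_x(t)=qx$. By (3), members of the two multisets that are congruent modulo $M_l$ have lifts in the same coset of $V_l$.

Divide the difference of the two multiplicity functions by the largest possible power of two, and call the result $f$. It sums to zero on every residue class modulo every $M_l$. Hence the nonempty set $S=\{p_x:f(x)\text{ odd}\}$ meets every coset of every $V_l$ evenly. As $|S|\le2N$, its span is a $\theta$-design by Lemma 2. Theorem 1 gives $|S|\ge2^{\kappa+1}>2N$, a contradiction.

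Now fix a large $s$ and take the largest $k$ with $\kappa\theta<L$. Take the largest $t\equiv1\pmod{L!}$ with $M_L\le m$. For large $m$ we have $t\ge t_0$ and $t^k=m^{k/s-o(1)}$. Since $k/s\to L/\kappa$ as $s\to\infty$, the lower bound follows. The upper bound is Lemma 1. ∎

Without multiplicities, elements shared by two sets cannot be cancelled, and they can hide the elements that differ. The next lemma limits this effect.

**Lemma 7.** Let $S$ be a finite subset of a $\theta$-design, and let $S_0\subseteq S$ have $r\ge2$ elements. Suppose that for every $l$, each point of $S_0$ shares its coset of $V_l$ with another point of $S$. Then
$$L/\theta\le r-1+(|S|-r)/r.$$

*Proof.* Translate so that $0\in S_0$. Then $U_0=\operatorname{span}S_0$ has dimension at most $r-1$. Put
$$f(w)=\max_{U\supseteq U_0}\big(\varphi_w(U)-\dim U\big).$$
The vectors $w\in[0,1/\theta]^L$ with $\sum_lw_l-f(w)\ge L/\theta$ form a compact set containing the constant vector $1/\theta$. Choose one with $\sum_lw_l$ least.

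By supermodularity, there is a smallest subspace $U$ attaining $f(w)$. Suppose $w_l>0$ and $U\cap V_l\ne0$. Then every maximizer meets $V_l$ nontrivially, so a small decrease in $w_l$ decreases $f$ at least as much. This contradicts the choice of $w$. Hence $\varphi_w(U)=0$, which forces $U=U_0$ and $f(w)=-\dim U_0$. Consequently,
$$\sum_lw_l\ge L/\theta-(r-1),\qquad\varphi_w(U_0+\operatorname{span}c)\le1\quad\text{for every }c.$$

If $w_l>0$, then $V_l\cap U_0=0$. The partners of the $r$ points of $S_0$ are therefore distinct and lie outside $U_0$. For each partner $c$, the space $U_0+\operatorname{span}c$ meets $V_l$ nontrivially. Summing the second inequality over $c\in S\setminus S_0$ gives $r\sum_lw_l\le|S|-r$. ∎

**Theorem 3.** For fixed $N\ge12$, $L\ge2$ and $m\to\infty$,
$$m^{2L/(N+1)-o(1)}\le D_N^{\rm set}(L,m)\le2m^{2\lceil L/(N+1)\rceil}+N.$$

*Proof.* Let $A\ne A'$ be $N$-element sets in $[0,t^k)$ with the same residue sets for the moduli (2). We show that $L/\theta\le(N+1)/2$. The theorem then follows from Lemma 1 and the limiting argument of Theorem 2.

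Put $j=|A\setminus A'|$. By Lemma 3, $A\cup A'$ lifts to a set $S$ of $N+j\le2N$ polynomials, whose span is a $\theta$-design. For every $l$, each of the $2j$ lifts of the symmetric difference shares its coset of $V_l$ with another point of $S$.

- If $j=1$, Lemma 7 with $r=2$ gives $L/\theta\le(N+1)/2$.
- If $2\le j\le N-6$, Lemma 7 with $r=4$ gives $L/\theta\le(N+j+8)/4\le(N+1)/2$.
- If $j\ge N-5$, let $X$ be uniform on $S$. Then $\mathsf H(X\mid\pi_lX)\ge2j/(N+j)\ge14/19$. Lemma 4 gives $L/\theta\le\frac{19}{14}\log(2N)$, which is below $(N+1)/2$ for $N\ge12$. ∎

## V. Algorithm: Polynomial-Time Residue Clustering

We return to the noisy model (1) and rescale so that $\Gamma=1$. In Parts V and VI we use the moduli (2) and assume
$$\kappa\theta<L,\qquad Y_i\in[0,t^k),\qquad\delta\le1.$$
Put $x_i=\lfloor Y_i\rfloor$ and $\rho_{il}=\lfloor R_{il}\rfloor$. Modulo $M_l$, the integers $\rho_{K_l(i),l}$ and $x_i$ differ by $0$ or $\pm1$. Apply Lemma 3, and let $g_{il}\in\mathbb Z[T]$ be the remainder of the derivative $G'_{il}$ modulo $(T+\alpha_l)^{s-1}$. We identify $\pi_l$ with this remainder map.

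The error in (3) is a constant polynomial, so differentiation removes it. With $u_i=p'_{x_i}$, we obtain the exact relations
$$\pi_lu_i=g_{K_l(i),l}. \tag{9}$$
The decoder knows the $g_{il}$. It first lists the candidates for the $u_i$ and then finds their multiplicities.

**Lemma 8.** The set
$$\mathcal L=\{z\in\mathcal P:\ \pi_lz\in\{g_{1l},\dots,g_{Nl}\}\text{ for all }l\}$$
has fewer than $2^{\kappa+2}$ elements and spans a $\theta$-design over $\mathbb Q$. It can be computed in deterministic polynomial time.

*Proof.* Let $Z$ be the space of $z\in\mathcal P$ with $\pi_lz\in\operatorname{span}(g_{1l},\dots,g_{Nl})$ for all $l$. A subspace of $Z$ of dimension $2N$ would meet each $V_l$ in dimension at least $N$. This contradicts Lemma 2, as $\theta<L/2$. So $\dim Z<2N$, and $Z$ is a $\theta$-design containing $\mathcal L$. By (6),
$$|\mathcal L|\le N^{L/(L-\theta)}<2^{\kappa^2/(\kappa-1)}\le2^{\kappa+2}.$$

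*Reduction to a finite field.* Choose a prime $p>\max(k,L)$ modulo which distinct $g_{il}$ stay distinct. It suffices to avoid the divisors of one integer of polynomial bit length, so a prime of polynomial size can be found by search. Every $z\in\mathcal L$ is $p$-integral. Otherwise some $p^az$ with $a\ge1$ would reduce to a nonzero polynomial in all the $V_l$, contrary to Lemma 2. The reduction of $z$ determines its tuple of residues, and hence determines $z$ by linear algebra over $\mathbb Q$. So it suffices to compute the analogous list over $\mathbb F_p$, where the first paragraph also holds. We now work over that field.

If $N\le3$, then $\dim Z\le5$. At most five of the $\pi_l$ determine an element of $Z$, and we try all their values. Assume from now on that $N\ge4$, so $\theta<L/3$.

*A chain of short lists.* Put $\psi(U)=2\varphi(U)-L\dim U$. Call $U\subseteq Z$ *closed* if $\psi(U')\le\psi(U)$ whenever $U\subseteq U'\subseteq Z$. By (5), $Z/U$ is then an $(L/2)$-design. Let $\mathcal L(U)$ be the set of cosets $z+U$ in $Z$ whose image under each $\pi_l$ contains some $g_{il}$. Its image in $Z/(U+(Z\cap V_l))$ has at most $N$ elements. So (6) gives $|\mathcal L(U)|\le N^2$ for closed $U$. The space $Z$ is closed, and $\mathcal L(0)$ is the list we want.

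Given a closed $U\ne0$, choose $l$ such that $U_-=U\cap V_l$ has dimension below $\frac13\dim U$. Let $U_1$ maximize $\psi$ among the subspaces between $U_-$ and $U$. Then $U_1\ne U$, because
$$\psi(U)<-\tfrac L3\dim U<\psi(U_-).$$
Also $U_1$ is closed, because for $U'\supseteq U_1$ supermodularity gives
$$\psi(U')\le\psi(U'\cap U)+\psi(U'+U)-\psi(U)\le\psi(U_1).$$
A member of $\mathcal L(U_1)$ contains a point $z$ with $\pi_lz=g_{il}$ for some $i$. This value and the coset $z+U\in\mathcal L(U)$ determine $z$ modulo $U_-$. Hence $\mathcal L(U_1)$ is found by testing at most $N^3$ cosets with linear algebra. After fewer than $2N$ such steps we reach $U=0$.

*Computing $U_1$.* We use a theorem of Ivanyos, Qiao and Subrahmanyam [21, Thm. 1.5 and Cor. 1.7]. Given a space $\mathcal B$ of matrices over a finite field, it finds in deterministic polynomial time a subspace $X$ maximizing $\dim X-\dim\mathcal BX$. Here $\mathcal BX$ is the span of all images of $X$, and rectangular matrices can be padded with zeros.

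Let $\bar U=U/U_-$, with induced subspaces $\bar V_j$. Let $\mathcal B$ be spanned by the maps
$$\bigoplus_{j=1}^L\bar V_j^{\oplus2}\longrightarrow\bar U^{\oplus L}$$
that include one of the $2L$ summands into one copy of $\bar U$ and kill the other summands. If $U_X$ is the span of all components of vectors in $X$, then $\mathcal BX=U_X^{\oplus L}$ and $X\subseteq\bigoplus_j(U_X\cap\bar V_j)^{\oplus2}$. So the objective at $X$ is at most $\psi(U_X)$, computed in $\bar U$. Conversely, for any $U'\subseteq\bar U$, the objective at $\bigoplus_j(U'\cap\bar V_j)^{\oplus2}$ is at least $\psi(U')$. Thus an optimal $X$ yields a maximizer $U_X$. By (5), its preimage in $U$ serves as $U_1$. ∎

**Lemma 9.** The multiplicities $a(u)=|\{i:u_i=u\}|$, $u\in\mathcal L$, can be computed in deterministic polynomial time.

*Proof.* By (9), the sum of $a$ over each coset of each $V_l$ is known. Modulo 2, these sums form a linear system. By Theorem 1, its homogeneous solutions form a binary code of distance at least $d=2^{\kappa+1}$, and the length is $|\mathcal L|<2d$. By the Plotkin bound, this code has at most $2d/(2d-|\mathcal L|)\le8N$ words.

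We can therefore list all solutions of the system. Since $2N<d$, the only solution of weight at most $N$ is $a\bmod2$. Subtract its contribution from the coset sums, divide by two, and repeat. After $\kappa$ rounds, all binary digits of $a$ are known. ∎

## VI. Robustness Strengthening

Call the distinct $u_i$ *clusters*, and put $y(u)=q^{-1}\int_0^tu(T)\,dT$. Then $y(u_i)=x_i-p_{x_i}(0)/q$, so
$$|Y_i-y(u_i)|\le t+1. \tag{10}$$
It remains to reduce this error to the order of $\delta$. Different clusters may overlap at some samplers, but (7) limits how often. The estimate below adapts the $\ell_1$ argument for expanders in [22] to transport distance.

**Lemma 10.** One can compute in polynomial time estimates which, with both sequences sorted, satisfy
$$\frac1N\sum_i|\hat Y_i-Y_i|\le\frac{6L\delta}{L-\theta\log N}.$$

*Proof.* For two measures of equal mass, let $\|\mu-\nu\|_*$ be their optimal transport distance on $\mathbb R$. Let $\|\mu-\nu\|_l$ be the transport distance of their images on the circle $\mathbb R/M_l\mathbb Z$. Both depend only on $\mu-\nu$ and satisfy the triangle inequality.

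Let $\mu_u$ have a unit mass at each $Y_i$ with $u_i=u$. It is supported in $I_u=[y(u)-2t,\,y(u)+2t]$. Since $4t\le M_l/2$, this interval embeds isometrically in each circle.

For a class $C$ of clusters modulo $V_l$, let $\sigma_{l,C}$ have a unit mass at each $R_{il}$ with $g_{il}=\pi_l(C)$. By (9), these are exactly the observations produced by the clusters in $C$. Define
$$J(\nu)=\sum_l\sum_C\Big\|\sum_{u\in C}\nu_u-\sigma_{l,C}\Big\|_l.$$
Minimize $J$ over nonnegative measures $\nu_u$ of mass $a(u)$, supported on the at most $N$ points of $I_u$ congruent modulo $M_1$ to some $R_{i1}$. With the transport plans as additional variables, this is a linear program of polynomial size.

The true measures satisfy $J(\mu)\le NL\delta$. By (10), moving each $Y_i$ to $Y_i+\Delta_{i1}$ gives a feasible solution, and its cost is at most $2NL\delta$. An optimal $\nu$ therefore satisfies
$$\sum_l\sum_C\Big\|\sum_{u\in C}(\nu_u-\mu_u)\Big\|_l\le3NL\delta. \tag{11}$$

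Put $b_u=\|\nu_u-\mu_u\|_*$, which equals $\|\nu_u-\mu_u\|_l$ for every $l$. By the triangle inequality, the term of (11) for a class $C$ is at least
$$\sum_{u\in C}b_u-2\Big(\sum_{u\in C}b_u-\max_{u\in C}b_u\Big).$$
With $S_\tau=\{u:b_u>\tau\}$, we have for each $l$
$$\sum_C\Big(\sum_{u\in C}b_u-\max_{u\in C}b_u\Big)=\int_0^\infty\big(|S_\tau|-|\pi_lS_\tau|\big)\,d\tau.$$
By (7) and $|S_\tau|\le N$, these integrals sum over $l$ to at most $\frac\theta2\log N\sum_ub_u$. Hence
$$(L-\theta\log N)\sum_ub_u\le3NL\delta.$$

Finally, let $Q$ be the quantile function of $\sum_u\nu_u$ on $(0,N)$, and output $\hat Y_i=Q(i-\frac12)$. The distance from $\sum_u\nu_u$ to unit masses at $y_1\le\dots\le y_N$ is $\sum_i\int_{i-1}^i|Q(\tau)-y_i|\,d\tau$. The output minimizes this expression, and the true numbers give it a value at most $\sum_ub_u$. The triangle inequality yields $\sum_i|\hat Y_i-Y_i|\le2\sum_ub_u$. ∎

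**Theorem 4.** Let $0<\varepsilon<1/2$, $s=\lceil4N/\varepsilon\rceil$ and $k=\lfloor(1-\varepsilon)sL/\kappa\rfloor$. Take $m_l=\Gamma M_l$ with $M_l$ as in (2). For the least allowed $t$, the $M_l$ have $\operatorname{poly}(N,L,1/\varepsilon)$ bits. Suppose that
$$Y_1,\dots,Y_N\in\big[0,\ \Gamma M^{(1-2\varepsilon)/\kappa}\big),\qquad|\Delta_{il}|\le\delta\le\Gamma.$$
Then Algorithm 1 runs in deterministic time polynomial in the input length. With both sequences sorted, its output satisfies
$$\frac1N\sum_{i=1}^N|\hat Y_i-Y_i|\le\frac{12\,\delta}{\varepsilon}.$$
In particular, reconstruction is exact when $\delta=0$.

*Proof.* Since $s-2N\ge(1-\varepsilon/2)s$, we have $\kappa\theta\le(1-\varepsilon/2)L$. So $\kappa\theta<L$ and $L-\theta\log N\ge\varepsilon L/2$.

Next, $M\le(2t)^E\le t^{E+1}$. Since $\varepsilon E\ge4NL\ge\kappa+1$, we also have $k\ge(1-2\varepsilon)(E+1)/\kappa$. Thus $M^{(1-2\varepsilon)/\kappa}\le t^k$. Lemmas 3, 8, 9 and 10 now apply after division by $\Gamma$. ∎

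---

**Algorithm 1: Robust CRT with logarithmic redundancy**

**Input:** The moduli $m_l=\Gamma M_l$, their parameters $s,k,t$, and the unordered residues $R_{il}$.

1. Divide the residues by $\Gamma$, and lift their integer parts to polynomials $G_{il}$ (Lemma 3).
2. Compute $g_{il}=G'_{il}\bmod(T+\alpha_l)^{s-1}$.
3. Compute the candidate list $\mathcal L$ (Lemma 8).
4. Recover the multiplicities $a(u)$, one binary digit at a time (Lemma 9).
5. Solve the transport program, take its quantiles (Lemma 10), and multiply by $\Gamma$.

**Output:** $\hat Y_1,\dots,\hat Y_N$.

---

The mean error in Theorem 4 cannot be replaced by the maximum error. Split the $M_l$ into $\gamma$ nonempty groups with products $H_a$, and suppose $D>\Gamma\max_aH_a+2N\delta$. Put $j=\lfloor(N-1)/\gamma\rfloor$. Let $C$ consist of the numbers $\Gamma H_a+2i\delta$ for $1\le a\le\gamma$ and $1\le i\le j$, padded to size $N-1$ with copies of $\Gamma H_1$.

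At each sampler, $C\cup\{0\}$ has the residues $0,2\delta,\dots,2j\delta$, while $C\cup\{2(j+1)\delta\}$ has the same chain shifted by $2\delta$. All other residues agree. The two multisets can therefore produce identical observations, and any decoder has worst-case maximum error at least $(j+1)\delta\ge N\delta/\gamma$. For fixed $\varepsilon$ and large $L$, the range in Theorem 4 allows $\gamma=O(\log N)$.

## VII. Conclusion and Prospect

Losing the correspondence between $N$ numbers and their residues asymptotically multiplies the required number of moduli by exactly $\lfloor\log_2N\rfloor+1$. This factor can be approached robustly and in polynomial time. If multiplicities are also lost, the factor becomes $(N+1)/2$ for $N\ge12$.

The results concern exponents. The moduli are specially chosen, and although their bit length is polynomial, it is far beyond practical sizes. The main remaining question is whether logarithmic redundancy can be obtained with moduli whose magnitude is polynomial in $N$. We also leave open the rounding gaps in Theorems 2 and 3 when $L$ is not divisible by $\kappa$ or $N+1$, respectively, and the set model for $3\le N\le11$.
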